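\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gE}{\gamma_{\mathrm{E}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
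\DeclareMathOperator{\spr}{spr}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The cost of roughness in linear-quadratic stochastic Volterra control:
Riccati--Volterra equations and critical packet-loss probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the solution of the Riccati--Volterra equation diverges when the index $H$ of the diffusion kernel $\sqrt{2H}\,t^{H-1/2}$ tends to zero. The matrices are constant, the weights are positive definite, and the drift kernel is fractional of order $\beta$. Under two rank conditions which hold generically, and apart from one borderline case, the worst-case optimal cost is bounded, or equals $p_c^{-\beta/H}e^{o(1/H)}$, or is doubly exponential in $1/H$ with an explicit rate. Here $p_c$ is the critical packet-loss probability of a discrete-time system whose state matrix comes from the diffusion and whose input matrix comes from the drift. We also find the exact asymptotics, including the constant and the time profile, when the drift consists of a scalar control which does not enter the diffusion, and the discrete-time system is unstable, hyperbolic and stabilizable.
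\end{abstract}

\noindent\textbf{Keywords:} Linear-quadratic control; rough stochastic Volterra equation; Riccati--Volterra equation; packet loss.

\noindent\textbf{2020 Mathematics Subject Classification}: 60H20; 93E20; 49N10; 45M05.

\section{Introduction}

Linear-quadratic (LQ) control theory now covers stochastic Volterra integral equations (SVIEs) with singular kernels. We ask what the singularity costs. Consider the controlled SVIE
\begin{equation}\label{state}
X(t)=x(t)+\int_{t_0}^tg(t-s)\{AX(s)+Bu(s)\}\dd s+\int_{t_0}^tk(t-s)\{CX(s)+Du(s)\}\dd W(s)
\end{equation}
on $(t_0,T)$, where $W$ is a scalar Brownian motion, $A,B,C,D$ are constant matrices, and
\[
g(t):=\frac{t^{\beta-1}}{\Gamma(\beta)},\qquad k(t):=\sqrt{2H}\,t^{H-1/2}.
\]
Given positive definite matrices $Q$ and $R$, the controller minimizes
\begin{equation}\label{cost}
J(t_0,x;u):=\bE\int_{t_0}^T\{\langle QX(t),X(t)\rangle+\langle Ru(t),u(t)\rangle\}\dd t.
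\end{equation}
The choice $\beta=1$ gives an ordinary drift, and $\beta=H+1/2$ gives both kernels the same singularity. The variance of $\int_0^tk(t-s)\dd W(s)$ is $t^{2H}$. Thus, as $H\downarrow0$, the noise becomes rougher while its size stays of order one.

For fixed $H$ the problem is solved. Abi Jaber, Miller and Pham \cite{AMP} treated it by a Markovian lift and proved that the value is stable under $L^2$-convergence of the kernels. Hamaguchi and Wang \cite{HW1,HW2} allowed general singular kernels and expressed the value and the optimal feedback through the solution $(P^{(1)},P^{(2)})$ of a \emph{Riccati--Volterra equation}. See \cite{GW,WYZ} for related feedback representations.

These results say little about small $H$. The kernels $k$ have no limit in $L^2$. The theory of \cite{HW1,HW2} requires a partition of $(0,T)$ on whose cells the diffusion kernel has small $L^2$-mass. For $k$, the number of cells is exponential in $1/H$, so iteration over the cells leads to doubly exponential bounds. Without control such growth does occur. In the scalar case with $t_0=0$, $x=1$ and $A=B=D=0$, the second moment of $X(t)$ is the Mittag-Leffler function $E_{2H}(C^2\Gamma(1+2H)t^{2H})$, whose logarithm is of order $|C|^{1/H}$ when $|C|>1$. Our question is how much of this growth an optimal controller can remove.

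The answer involves a problem from networked control. Let $(C_0,B_0)$ be the pair induced by $(C,B)$ on those modes of $C$ that $D$ cannot stabilize in discrete time. Consider
\begin{equation}\label{lossy}
\zeta_{j+1}=C_0\zeta_j+\epsilon_jB_0v_j,
\end{equation}
where the $\epsilon_j\in\{0,1\}$ are independent and vanish with probability $p$. Let $p_c$ be the supremum of the loss probabilities $p$ for which \eqref{lossy} is mean-square stabilizable by linear state feedback \cite{Elia,SSFPS,Sin}. We prove two results.
\begin{itemize}
\item[(i)] Under the rank conditions of Assumption \ref{A2}, the norm of the value operator, and likewise $|P^{(1)}(t)|$, is bounded if there are no such modes. It equals
\[
p_c^{-\beta/H}e^{o(1/H)}
\]
if $(C_0,B_0)$ is controllable. If instead the largest modulus of an uncontrollable eigenvalue is $\varrho>1$, its logarithm equals $\varrho^{1/H}e^{o(1/H)}$. See Theorem \ref{main1}.
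\item[(ii)] Suppose that $A=D=0$, the control is scalar, $(C_0,B_0)$ is controllable, and $C$ has $n\geq1$ eigenvalues outside the unit circle and none on it. Let $M$ be the modulus of the product of these $n$ eigenvalues. Then
\[
M^{-2\beta/H}(T-t)^{-2\beta(n-1)}P^{(1)}(t)
\]
converges to an explicit nonzero matrix that does not depend on $t$. See Theorem \ref{main2}.
\end{itemize}
For example, in dimension one with $\beta=1$, $A=D=0$, $B\neq0$ and $|C|>1$,
\[
P^{(1)}(t)\sim\frac{e^{\pi-2\gE}}{16}\,\frac{R}{B^2}\,|C|^{2/H},
\]
where $\gE$ is Euler's constant.

The reason that packet losses appear is as follows. A noise impulse produces a response proportional to $k$, which produces new impulses through $C$. Successive generations play the role of discrete time. The energy of $k$ is spread over time scales $s$ in such a way that $s^{2H}$ is uniformly distributed. With energy of order $\delta^{-2\beta}$, the drift control can act on all scales longer than $\delta$. The fraction $p=\delta^{2H}$ of the response escapes it, like a lost packet. Stability across generations requires $p<p_c$, and this costs $p_c^{-\beta/H}$.

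Limits of increasing roughness have been studied for uncontrolled Gaussian processes \cite{FFGS,NR} and for Volterra clocks \cite{AAS}. For an uncontrolled scalar model, a second-moment threshold given by the $L^2$-mass of the kernel appears in \cite{SR}. The equidistribution of variance over exponentially separated scales is familiar from marginally relevant disordered systems \cite{CSZ}. The formulas for $p_c$ that we use are known \cite{Elia,SSFPS}. To our knowledge, the divergence rates above and their link with \eqref{lossy} are new.

Section \ref{S2} sets out the assumptions, and Section \ref{S3} collects facts about the two Riccati equations involved. In Section \ref{S4} we remove the noise and obtain a comparison principle. Sections \ref{S5} and \ref{S6} prove (i) and (ii). Two lemmas are proved in the Appendix.

\subsection*{Notation}

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ for $L^2$-norms, and $\spr$ for the spectral radius. The cone of positive semidefinite $d\times d$ matrices is $\bS^d_+$, and $|\xi|_P^2:=\bar\xi^{\top}P\xi$. Convolution on $(0,\infty)$ is denoted by $*$, and the Laplace transform by a hat. Thus
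\[
\hat g(z)=z^{-\beta},\qquad \hat k(z)=c_Hz^{-H-1/2},\qquad c_H:=\sqrt{2H}\,\Gamma(H+1/2).
\]
The Laplace transform identifies $L^2(0,\infty)$ with the Hardy space $\cH^2\subset L^2(i\bR,\mathrm{d}\omega/2\pi)$.

All asymptotic notation refers to $H\downarrow0$, and all estimates are asserted for sufficiently small $H$. The positive constants $K$ and $c$ may change from line to line. These constants and the $o$- and $O$-terms in the proofs are uniform in the time variables, the vector $\xi$ and the control.

\section{LQ control problems with rough noise}\label{S2}

The state takes values in $\bR^d$. Controls are $\bR^\ell$-valued, square-integrable and progressively measurable for the filtration of $W$. The first assumption is in force throughout.

\begin{assum}\label{A1}
The horizon $T$ and the matrices $A,B,C,D$, $Q>0$, $R>0$ do not depend on $H\in(0,1/4]$. The order $\beta=\beta(H)\in(1/2,1]$ converges to some $\beta_0\in[1/2,1]$ as $H\downarrow0$.
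\end{assum}

\begin{defi}
For $x\in L^2(t_0,T;\bR^d)$, put $V_H(t_0,x):=\inf_uJ(t_0,x;u)$. The \emph{worst-case optimal cost} is
\[
\bV_H:=\sup\{V_H(0,x):\|x\|\leq1\}.
\]
\end{defi}

Let $\cV\subset\bR^d$ be the sum of the controllable subspace of $(C,D)$ and the spectral subspace of $C$ for the open unit disc. It is $C$-invariant and contains the range of $D$. By pole placement we can fix $\Xi\in\bR^{\ell\times d}$ such that $C+D\Xi$ has spectral radius less than one on $\cV$.

\begin{defi}
Put $n:=d-\dim\cV$, and fix a surjection $L:\bR^d\to\bR^n$ with kernel $\cV$. The \emph{reduced pair} $(C_0,B_0)$ is defined by $LC=C_0L$ and $B_0:=LB$. We denote by $\varrho$ the largest modulus of an uncontrollable eigenvalue of $(C_0,B_0)$, with $\varrho:=0$ if the pair is controllable.
\end{defi}

Note that $LD=0$ and that every eigenvalue of $C_0$ has modulus at least one. In particular, $C_0$ is invertible, and either $\varrho=0$ or $\varrho\geq1$. The next assumption is imposed only where it is mentioned.

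\begin{assum}\label{A2}
\begin{itemize}
\item[(a)] $B_0(\ker D)$ is the whole range of $B_0$.
\item[(b)] If the kernel of a matrix $E$ is $C$-invariant and contains $\cV$, then the rank of $E(I-\lambda A)^{-1}B$ over the rational functions of $\lambda$ equals $\rank EB$.
\end{itemize}
\end{assum}

\begin{rem}\label{generic}
Condition (a) holds if $D=0$, or if separate components of $u$ act on the drift and on the diffusion. Condition (b) holds if $A=0$. It holds for every $A$ if $\rank EB=\min\{\rank E,\rank B\}$ for all the matrices $E$ in question. This covers three cases:
\begin{itemize}
\item $B_0$ is surjective;
\item $B$ has rank one and $(C_0,B_0)$ is controllable;
\item $C$ has distinct eigenvalues and $B$ is in general position with respect to the finitely many $C$-invariant subspaces.
\end{itemize}
Consequently, for any fixed $A$ and $D$, a generic pair $(B,C)$ satisfies Assumption \ref{A2} and has $\varrho=0$. If $D\neq0$, this is simply because $n=0$ for generic $C$. If $D=0$, then $n\geq1$ whenever $\spr C\geq1$.
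\end{rem}

\section{Preliminaries}\label{S3}

\subsection{The Riccati--Volterra equation}

We use pairs $(P^{(1)},P^{(2)})$ in the class of \cite[Definition 3.3]{HW2}. In this class $P^{(1)}$ is bounded, while $P^{(2)}(\cdot,\cdot,t)$ is absolutely continuous in $t$ and bounded in $L^2$. Such a pair defines self-adjoint operators on $L^2(t,T;\bR^d)$ by
\[
(\cP^tx)(s):=P^{(1)}(s)x(s)+\int_t^TP^{(2)}(s,s',t)x(s')\dd s'.
\]
Define matrices $\Upsilon(s,t)$ and symmetric matrices $\Sigma(\tau)$, $0<\tau\leq T$, by
\[
\Upsilon(s,t)\xi:=\bigl(\cP^t[g(\cdot-t)\xi]\bigr)(s),\qquad
\langle\Sigma(T-t)\xi,\xi\rangle:=\bigl\langle\cP^t[k(\cdot-t)\xi],k(\cdot-t)\xi\bigr\rangle.
\]
For bounded measurable weights $\tilde Q,\tilde S,\tilde R$, with $\tilde Q$ symmetric and $\tilde R$ uniformly positive definite, consider
\begin{equation}\label{RV}
\begin{dcases}
P^{(1)}(t)=\tilde Q(t)-\tilde S(t)^\top\tilde R(t)^{-1}\tilde S(t),\\
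P^{(2)}(s,t,t)=P^{(2)}(t,s,t)^\top=\Upsilon(s,t)\{A-B\tilde R(t)^{-1}\tilde S(t)\},\\
\partial_tP^{(2)}(s_1,s_2,t)=\Upsilon(s_1,t)B\tilde R(t)^{-1}B^\top\Upsilon(s_2,t)^\top.
\end{dcases}
\end{equation}
The Riccati--Volterra equation of \eqref{state}--\eqref{cost} is \eqref{RV} coupled with
\begin{equation}\label{weights}
\tilde Q(t)=Q+C^\top\Sigma(T-t)C,\quad \tilde S(t)=D^\top\Sigma(T-t)C,\quad \tilde R(t)=R+D^\top\Sigma(T-t)D.
\end{equation}
We need two special cases of \cite[Corollaries 5.5 and 6.7]{HW2}.

\begin{theo}[Hamaguchi and Wang]\label{HW}
\begin{itemize}
\item[(i)] The system \eqref{RV}--\eqref{weights} has a unique solution with $\tilde R$ uniformly positive definite, and $V_H(t_0,x)=\langle\cP^{t_0}x,x\rangle$.
\item[(ii)] If a pair solves \eqref{RV} for given weights as above, then $\langle\cP^{t_0}x,x\rangle$ is the value of the problem with state equation \eqref{state} for $C=D=0$ and with running cost $\langle\tilde QX,X\rangle+2\langle\tilde SX,u\rangle+\langle\tilde Ru,u\rangle$.
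\end{itemize}
\end{theo}

From now on $P^{(1)}=P^{(1)}_H$ and $\Sigma=\Sigma_H$ refer to the solution in (i). For each $H$, the function $\Sigma$ is measurable, bounded and $\bS^d_+$-valued. We take the version of $P^{(1)}$ for which the first line of \eqref{RV} holds at every $t\in[0,T)$, that is,
\begin{equation}\label{P1}
|\xi|^2_{P^{(1)}(t)}=\min_{u\in\bR^\ell}\bigl\{|\xi|_Q^2+|u|_R^2+|C\xi+Du|^2_{\Sigma(T-t)}\bigr\}.
\end{equation}

\subsection{Stabilization with packet losses}

Suppose that $n\geq1$. For $P\in\bS^n_+$ and $p\in[0,1]$, define $P^\flat$ and $\cR_p(P)$ in $\bS^n_+$ by
\[
|\zeta|^2_{P^\flat}:=\min_{v\in\bR^\ell}|\zeta+B_0v|_P^2,\qquad
\cR_p(P):=C_0^\top\{pP+(1-p)P^\flat\}C_0.
\]
This is the homogeneous part of the modified Riccati operator of \cite{SSFPS,Sin}. It is monotone and positively homogeneous.

\begin{defi}
Put $r(p):=\inf\{\theta>0:\cR_p(P)\leq\theta P\text{ for some }P>0\}$. If $(C_0,B_0)$ is controllable, the \emph{critical loss probability} is $p_c:=\sup\{p\in[0,1]:r(p)<1\}$.
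\end{defi}

The condition $r(p)<1$ is the Lyapunov criterion for mean-square stabilizability of \eqref{lossy}. The following lemma is proved in the Appendix.

\begin{lemm}\label{PF}
\begin{itemize}
\item[(i)] The function $r$ is nondecreasing and right-continuous, and $r(0)=\varrho^2$.
\item[(ii)] If $r(p)>0$, there is a nonzero $P\in\bS^n_+$ with $\cR_p(P)\geq r(p)P$. Its kernel is $C_0$-invariant.
\item[(iii)] If $(C_0,B_0)$ is controllable, then $p_c>0$, and $r(p)>1$ for $p_c<p\leq1$.
\end{itemize}
\end{lemm}

Since $\cR_p(P)\geq pC_0^\top PC_0$, we have $p_c\leq(\spr C_0)^{-2}$. Equality holds if $B_0$ is surjective, because then $P^\flat=0$.

We also need the single-input computation. Let $B_0=b$ be a vector, let $(C_0,b)$ be controllable, and put $M:=|\det C_0|$. For $m>(\spr C_0^{-1})^2$, define
\begin{equation}\label{Gram}
G_m:=\sum_{j\geq1}m^{-j}C_0^{-j}bb^\top(C_0^{-j})^\top>0,\qquad
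\Pi_m:=\frac{G_m^{-1}}{m^nM^2-1},\qquad l_m:=\Pi_mb.
\end{equation}
These are smooth in $m$, and $mC_0G_mC_0^\top=G_m+bb^\top$. Taking determinants gives $b^\top\Pi_mb=1$. Taking inverses then gives
\begin{equation}\label{eigen}
\Pi_m=\Pi_m^\flat+l_ml_m^\top,\qquad
C_0^{-\top}\Pi_mC_0^{-1}=m\Pi_m^\flat+m^{1-n}M^{-2}l_ml_m^\top.
\end{equation}
For $m>1$ and $p=m^{-n}M^{-2}$ this says that $\cR_p(\Pi_m)=\Pi_m/m$. On the other hand, $\det\cR_p(P)=pM^2\det P$ for all $P>0$. This recovers the known formula $p_c=M^{-2}$ \cite{Elia,SSFPS}.

\section{Representation of the value functional}\label{S4}

Let $\tau_1\leq T$, and let $\Lambda:(0,\tau_1]\to\bS^d_+$ be bounded and measurable. For $\tau\leq\tau_1$ and $x\in L^2(0,\tau;\bR^d)$, consider the deterministic problem
\begin{equation}\label{det}
\begin{gathered}
\cJ_\Lambda(\tau,x):=\inf_{u\in L^2(0,\tau)}\int_0^\tau\bigl\{|X(s)|_Q^2+|u(s)|_R^2+|CX(s)+Du(s)|^2_{\Lambda(\tau-s)}\bigr\}\dd s,\\
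X=x+g*(AX+Bu).
\end{gathered}
\end{equation}
Put $\mu_0:=\max\{1,4|A|^2,4|A+B\Xi|^2\}$. For $\mu\geq\mu_0$, convolution with $gA$ or $g(A+B\Xi)$ has norm at most $1/2$ on $L^2((0,\infty),e^{-2\mu s}\mathrm{d}s)$. Hence the state equation is uniquely solvable in this space, with bounds uniform in $H$.

Define $\cB[\Lambda](\tau)\in\bS^d_+$ by
\[
|\xi|^2_{\cB[\Lambda](\tau)}:=\cJ_\Lambda(\tau,k\xi).
\]
The map $\cB$ is monotone. The function $\cB[\Lambda]$ is bounded. It is measurable because the integral in \eqref{det} is continuous in $\tau$ for each fixed control.

\begin{prop}\label{rep}
We have $V_H(t_0,x)=\cJ_\Sigma(T-t_0,x(t_0+\cdot))$. In particular, $\Sigma=\cB[\Sigma]$. Moreover,
\begin{equation}\label{sandwich}
\operatorname*{ess\,sup}_{t}|P^{(1)}(t)|\leq\bV_H\leq K\Bigl(1+\sup_\tau|\Sigma(\tau)|\Bigr).
\end{equation}
\end{prop}

\begin{proof}
Regard the weights \eqref{weights} as given, and apply both parts of Theorem \ref{HW} to the same pair. This identifies $V_H$ with the value of a problem whose running cost is that of \eqref{det} with $\Lambda=\Sigma$. That problem has no stochastic integral, so random controls do no better than deterministic ones.

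The choice $u=0$ gives the upper bound in \eqref{sandwich}. For the lower bound, note that $\cP^0$ is the sum of multiplication by $P^{(1)}$ and a compact operator. Test it on a weakly null sequence of unit vectors along which the quadratic form of the multiplication operator approaches its norm.
\end{proof}

Fix $c_0>0$ such that $|C\xi+Du|^2\leq c_0(|\xi|_Q^2+|u|_R^2)$. The next proof is the usual argument for monotone concave maps; see \cite{Kra}.

\begin{lemm}[Comparison]\label{comp}
Let $\Lambda$ be as above and let $\ep>0$. The following hold on $(0,\tau_1]$.
\begin{itemize}
\item[(i)] If $\cB[\Lambda]\leq\Lambda$, then $\Sigma\leq\Lambda$.
\item[(ii)] If $\Lambda\leq\cB[\Lambda]+\ep I$, then $\Lambda\leq(1+c_0\ep)\Sigma+\ep I$.
\end{itemize}
Furthermore, $\Sigma$ is nondecreasing.
\end{lemm}

\begin{proof}
We first show that $\Lambda_1\leq\cB[\Lambda_1]$ and $\cB[\Lambda_2]\leq\Lambda_2$ imply $\Lambda_1\leq\Lambda_2$. Let $\theta$ be the largest number in $[0,1]$ with $\theta\Lambda_1\leq\Lambda_2$ on $(0,\tau_1]$. Since $\Lambda_1$ is bounded, there is $\eta>0$ such that $|X|_Q^2+|u|_R^2\geq\eta|CX+Du|^2_{\Lambda_1}$. With $\theta':=(\theta+\eta)/(1+\eta)$, comparison of the integrands gives
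\[
\Lambda_2\geq\cB[\theta\Lambda_1]\geq\theta'\cB[\Lambda_1]\geq\theta'\Lambda_1.
\]
Thus $\theta'\leq\theta$, which forces $\theta=1$. Taking $\Lambda_1=\Sigma$ proves (i).

For (ii), put $\Lambda_1:=\cB[\Lambda]/(1+c_0\ep)$. Then $\Lambda\leq(1+c_0\ep)\Lambda_1+\ep I$. By the choice of $c_0$, this implies $\cB[\Lambda]\leq(1+c_0\ep)\cB[\Lambda_1]$. Hence $\Lambda_1\leq\cB[\Lambda_1]$, and so $\Lambda_1\leq\Sigma$.

Finally, discarding the integral over $(\tau,\tau+s)$ shows that $\Sigma(\tau+s)\geq\cB[\Sigma(\cdot+s)](\tau)$. Now (i) gives $\Sigma\leq\Sigma(\cdot+s)$.
\end{proof}

\section{Growth rates and critical loss probabilities}\label{S5}

We compare $\Sigma$ with functions proportional to $e^{2\mu\tau}$, for which Plancherel's identity applies on the line $z=\mu+i\omega$. On this line, put
\[
\lambda:=z^{-\beta},\qquad y:=|z|^{-2H},\qquad \nu(\mathrm{d}\omega):=\frac1{2\pi}|\hat k(z)|^2\dd\omega.
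\]
Note that $|\lambda|=y^{\beta/(2H)}$.

\begin{lemm}\label{freq}
Let $\mu=\mu(H)\geq1$ satisfy $\mu^{-2H}\to m\in(0,1]$.
\begin{itemize}
\item[(i)] $\nu(y\leq y_1)\to\min\{y_1,m\}$, uniformly in $y_1\geq0$.
\item[(ii)] Let $U$ be a real rational matrix function with no pole at $0$, and let $0\leq y_1<y_2<m$. Then, uniformly in the real vector $\xi$,
\[
\int_{\{y_1<y\leq y_2\}}|U(\lambda)\xi|^2\dd\nu\geq(y_2-y_1-o(1))|U(0)\xi|^2.
\]
\end{itemize}
\end{lemm}

\begin{proof}
(i) The total mass is $\int_0^\infty e^{-2\mu s}k(s)^2\dd s=\Gamma(1+2H)(2\mu)^{-2H}\to m$. If $0<y_1<m$, then $\omega_1:=y_1^{-1/(2H)}$ satisfies $\omega_1/\mu\to\infty$. Therefore
\[
\nu(y\leq y_1)\sim\frac{c_H^2}{\pi}\int_{\omega_1}^\infty\omega^{-1-2H}\dd\omega=\frac{\Gamma(H+1/2)^2}{\pi}\,y_1\to y_1.
\]
The convergence is uniform because the functions are monotone and the limit is continuous.

(ii) We may assume that $U(0)\xi\neq0$. Let $q$ be a common denominator of the entries of $U$, with $q(0)=1$. Then
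\[
q(\lambda)\frac{(U(0)\xi)^\top U(\lambda)\xi}{|U(0)\xi|^2}=\prod_j\Bigl(1-\frac{\lambda}{\lambda_j}\Bigr),
\]
where the number of factors is at most some $j_0$ independent of $\xi$. Fix $\eta\in(0,1)$. The product has modulus at least $(1-\eta)^{j_0}$ unless $\eta<|\lambda/\lambda_j|<2$ for some $j$. Each such condition confines $y\in(0,1]$ to an interval whose endpoints have ratio $(2/\eta)^{2H/\beta}\to1$. By (i), the exceptional set has measure $o(1)$, uniformly in the roots. Also $q(\lambda)\to1$ uniformly on $\{y\leq y_2\}$. Apply the Cauchy--Schwarz inequality to the left-hand side, integrate, and let $\eta\downarrow0$.
\end{proof}

\begin{prop}[Upper bound]\label{upper}
Suppose that $n\geq1$ and that Assumption \ref{A2}(a) holds. If $0<p<1$, $0<m\leq1$ and $mr(p)<1$, then
\[
\sup_\tau|\Sigma(\tau)|\leq K(mp)^{-\beta/H}\exp\bigl(Km^{-1/(2H)}\bigr).
\]
If $n=0$, then $\sup_\tau|\Sigma(\tau)|\leq K$.
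\end{prop}

\begin{proof}
Choose $P>0$ with $m\cR_p(P)<P$, and put $\Lambda_0:=C_0^{-\top}PC_0^{-1}$. By Assumption \ref{A2}(a), there is a linear map $F:\bR^n\to\ker D$ with $|\zeta+B_0F\zeta|_P=|\zeta|_{P^\flat}$. For $\zeta\neq0$ we then have
\[
mp|C_0\zeta|^2_{\Lambda_0}+m(1-p)|C_0(I+B_0F)\zeta|^2_{\Lambda_0}<|\zeta|^2_{\Lambda_0}.
\]
Put $C_1:=C+D\Xi$ and $C_2:=C_1(I+BFL)$. In a splitting $\bR^d=\cV\oplus\bR^n$, both matrices are block triangular. They have the same stable block on $\cV$, and their other diagonal blocks are $C_0$ and $C_0(I+B_0F)$. Let $\Lambda_\cV$ be a strict Lyapunov matrix for the stable block, and put $\Lambda_1:=(\eta\Lambda_\cV)\oplus\Lambda_0$. For sufficiently small $\eta>0$ there is $\ep>0$ such that
\begin{equation}\label{lyap}
mp\,C_1^\top\Lambda_1C_1+m(1-p)\,C_2^\top\Lambda_1C_2\leq(1-2\ep)\Lambda_1.
\end{equation}

Set $\mu:=\mu_0m^{-1/(2H)}$ and $\delta:=(mp)^{1/(2H)}$. For the free term $k\xi$, use the control $u=\Xi X+v$, where
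\[
\hat v(z):=\frac{z^\beta}{1+\delta z}\hat k(z)FL\xi.
\]
The fraction is bounded by $\delta^{-\beta}$ in the right half-plane, so the Paley--Wiener theorem defines a real function $v$ with $e^{-\mu s}v\in L^2$. We have $CX+Du=C_1X$ and
\[
\hat X(z)=\hat k(z)\,\bigl(I-\lambda(A+B\Xi)\bigr)^{-1}\Bigl(I+\frac{BFL}{1+\delta z}\Bigr)\xi.
\]
The matrix multiplying $\hat k\xi$ is uniformly bounded. Since $|\delta z|=(mp/y)^{1/(2H)}$, it tends to $I$ for $y<mp$ and to $I+BFL$ for $mp<y<m$, locally uniformly in $y$. Plancherel's identity, Lemma \ref{freq}(i) and \eqref{lyap} give
\[
\int_0^\infty e^{-2\mu s}|C_1X|^2_{\Lambda_1}\dd s\leq(1-\ep)|\xi|^2_{\Lambda_1},\qquad
\int_0^\infty e^{-2\mu s}\{|X|_Q^2+|u|_R^2\}\dd s\leq K_1\delta^{-2\beta}|\xi|^2_{\Lambda_1}
\]
for a constant $K_1$. Consequently $\Lambda(\tau):=\ep^{-1}K_1\delta^{-2\beta}e^{2\mu\tau}\Lambda_1$ satisfies $\cB[\Lambda]\leq\Lambda$, and Lemma \ref{comp}(i) applies.

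If $n=0$, use the same argument with $m=\delta=1$, $v=0$ and $\Lambda_1=\Lambda_\cV$.
\end{proof}

\begin{prop}[Lower bound]\label{lower}
Suppose that $n\geq1$ and that Assumption \ref{A2}(b) holds. If $0\leq p<1$, $0<m<1$ and $mr(p)>1$, then
\[
|P^{(1)}(t)|\geq c\min\Bigl\{p^{-\beta/H},\ \exp\bigl(2m^{-1/(2H)}(T-t)\bigr)\Bigr\},\qquad 0\leq t<T,
\]
where $0^{-\beta/H}:=\infty$.
\end{prop}

\begin{proof}
Take $P$ from Lemma \ref{PF}(ii), and put $E:=P^{1/2}L$ and $\Lambda_*:=L^\top C_0^{-\top}PC_0^{-1}L$. The kernel of $E$ is $C$-invariant and contains $\cV$. Moreover,
\begin{equation}\label{cert}
|C\xi+Du|_{\Lambda_*}=|E\xi|,\qquad p|L\xi|_P^2+(1-p)|L\xi|^2_{P^\flat}\geq r(p)|\xi|^2_{\Lambda_*}.
\end{equation}
Set $\mu:=m^{-1/(2H)}\to\infty$ and $\delta:=p^{1/(2H)}$. Let $\tau_1$ be the largest number in $(0,T]$ with $e^{2\mu\tau_1}\delta^{2\beta}\leq1$. Fix $\tau\leq\tau_1$ and $u\in L^2(0,\tau)$. Extend $u$ by zero, and solve $X=k\xi+g*(AX+Bu)$ on $(0,\infty)$. We claim that
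\begin{equation}\label{claim}
\int_0^\infty e^{-2\mu s}\{|EX|^2+\delta^{2\beta}|u|^2\}\dd s\geq|\xi|^2_{\Lambda_*}.
\end{equation}
Write $U(\lambda):=E(I-\lambda A)^{-1}$, so that $E\hat X=U(\lambda)(\hat k\xi+\lambda B\hat u)$.

\underline{High frequencies}: On $\{y\leq mp\}$, which is empty if $p=0$, we have $|\lambda|\leq m^{\beta/(2H)}\delta^\beta$. The Cauchy--Schwarz inequality gives
\[
|\hat k|^2|U(\lambda)\xi|^2\leq(1+o(1))\{|E\hat X|^2+\delta^{2\beta}|\hat u|^2\}.
\]
Here $|U(0)\xi|=|L\xi|_P$.

\underline{Low frequencies}: Choose a matrix $B_1$ of columns of $B$ such that the columns of $EB_1$ form a basis of the range of $EB$. Define
\[
Z(\lambda):=I-U(\lambda)B_1\bigl((EB_1)^\top U(\lambda)B_1\bigr)^{-1}(EB_1)^\top,
\]
with $Z:=I$ if $EB=0$. This rational function annihilates $U(\lambda)B_1$. By Assumption \ref{A2}(b), it therefore annihilates $U(\lambda)B$. The matrix $Z(0)$ is the orthogonal projection onto the orthogonal complement of the range of $EB$. Since $\lambda\to0$ uniformly on the line,
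\[
|\hat k|^2|Z(\lambda)U(\lambda)\xi|^2=|Z(\lambda)E\hat X|^2\leq(1+o(1))|E\hat X|^2.
\]
Here $|Z(0)U(0)\xi|=|L\xi|_{P^\flat}$.

Apply Lemma \ref{freq}(ii) to $U$ on $\{y\leq mp\}$ and to $ZU$ on $\{mp<y\leq y_2\}$, and let $y_2\uparrow m$. The left-hand side of \eqref{claim} is at least
\[
(1-o(1))\,m\bigl\{p|L\xi|_P^2+(1-p)|L\xi|^2_{P^\flat}\bigr\}.
\]
Thus \eqref{claim} follows from \eqref{cert} and $mr(p)>1$.

\underline{Return to the finite horizon}: Since $\mu\geq\mu_0$,
\[
\int_\tau^\infty e^{-2\mu(s-\tau)}|EX|^2\dd s\leq e^{2\mu_0T}\int_0^\infty e^{-2\mu_0s}|EX|^2\dd s\leq K(|\xi|^2+\|u\|^2).
\]
Put $\Lambda(\tau):=\theta e^{2\mu\tau}\Lambda_*$ with a constant $\theta>0$. Multiplying \eqref{claim} by $\theta e^{2\mu\tau}$ and using $e^{2\mu\tau}\delta^{2\beta}\leq1$, we get
\[
|\xi|^2_{\Lambda(\tau)}\leq\int_0^\tau|CX+Du|^2_{\Lambda(\tau-s)}\dd s+\theta K(|\xi|^2+\|u\|^2).
\]
For small $\theta$, independent of $H$, this gives $\Lambda\leq\cB[\Lambda]+I$ on $(0,\tau_1]$. By Lemma \ref{comp}, including the monotonicity of $\Sigma$, we have $\Lambda(\tau\wedge\tau_1)\leq(1+c_0)\Sigma(\tau)+I$ for all $\tau\leq T$. Now \eqref{P1} and \eqref{cert} yield
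\[
(1+c_0)P^{(1)}(T-\tau)\geq\theta e^{2\mu(\tau\wedge\tau_1)}E^\top E.
\]
Since $E\neq0$, the assertion follows.
\end{proof}

The two bounds match on the logarithmic scale, which gives our first main result.

\begin{theo}\label{main1}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{itemize}
\item[(i)] If $n=0$, then $\bV_H$ stays bounded as $H\downarrow0$.
\item[(ii)] If $n\geq1$ and $(C_0,B_0)$ is controllable, then
\[
\lim_{H\downarrow0}H\log\bV_H=\beta_0\log\frac1{p_c}.
\]
\item[(iii)] If $\varrho>1$, then
\[
\lim_{H\downarrow0}H\log\log\bV_H=\log\varrho.
\]
\end{itemize}
For each $t\in[0,T)$, the same statements hold with $|P_H^{(1)}(t)|$ in place of $\bV_H$.
\end{theo}

\begin{proof}
By \eqref{P1} and \eqref{sandwich}, Propositions \ref{upper} and \ref{lower} bound both quantities from above and below. Assertion (i) is then immediate.

For the upper bound in (ii), take $m=1$ and $0<p<p_c$, and let $p\uparrow p_c$. If $p_c=1$, the lower bound follows from $P^{(1)}\geq Q$. Otherwise take $p\in(p_c,1)$. By Lemma \ref{PF}(iii), there is $m<1$ with $mr(p)>1$. For $t$ bounded away from $T$ and small $H$, the minimum in Proposition \ref{lower} equals $p^{-\beta/H}$. Let $p\downarrow p_c$.

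For the upper bound in (iii), take $m<\varrho^{-2}$. By Lemma \ref{PF}(i), $mr(p)<1$ for some $p>0$, so the upper limit is at most $-\frac12\log m$. For the lower bound, take $p=0$ and $\varrho^{-2}<m<1$. The lower limit is then at least $-\frac12\log m$. In both cases let $m\to\varrho^{-2}$.
\end{proof}

Remark \ref{generic} and the two formulas for $p_c$ in Section \ref{S3} give the following.

\begin{cor}
Let $D=0$, let $A$ be arbitrary, and let $z_1,\dots,z_d$ be the eigenvalues of $C$. If $\ell=1$ and $(C,B)$ is stabilizable in discrete time, then
\[
\lim_{H\downarrow0}H\log\bV_H=2\beta_0\sum_j\log^+|z_j|.
\]
If $B$ is surjective, the limit is $2\beta_0\max_j\log^+|z_j|$.
\end{cor}

\begin{rem}
Assumption \ref{A2}(b) cannot be dropped. Take $d=2$, $A=e_1e_2^\top$, $B=e_2$, $C=\operatorname{diag}(2,0)$ and $D=0$. Then $\varrho=2$. Let $\mu=\mu_0$ and $\delta^{2H}=p\in(0,1/4)$. The control $\hat u=-\lambda^{-2}(1+\delta z)^{-2}\hat k(\xi_1+\lambda\xi_2)$ gives
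\[
\hat X_1=\hat k\{1-(1+\delta z)^{-2}\}(\xi_1+\lambda\xi_2).
\]
Hence $\int_0^\infty e^{-2\mu s}|CX|^2\dd s=4p\xi_1^2+o(1)|\xi|^2$, and the discounted running cost is at most $K\delta^{-4\beta}|\xi|^2$. As in Proposition \ref{upper}, we get $\bV_H\leq Kp^{-2\beta/H}$, which is only singly exponential.

We do not determine the rate for general systems that violate Assumption \ref{A2}, nor in the borderline case $\varrho=1$.
\end{rem}

\section{Exact asymptotics of the Riccati--Volterra equation}\label{S6}

A relative change of order $H$ in $p$ changes $p^{-\beta/H}$ by a constant factor. To find the exact asymptotics we must therefore evaluate $\cB$ with relative error $o(H)$. We do so under the following assumption, which holds throughout this section.

\begin{assum}\label{A3}
We have $\ell=1$, $A=0$ and $D=0$. The matrix $C$ has no eigenvalue on the unit circle, $n\geq1$, and $(C_0,b)$ is controllable, where $b:=B_0$.
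\end{assum}

Then $M=|\det C_0|>1$, and \eqref{Gram} is defined for $m$ near $1$. The constant in the asymptotics comes from a scalar tracking problem. For $0<\theta\leq\infty$, put
\[
v_H(\theta):=\inf_{u\in L^2(0,\theta)}\int_0^\theta\{(k+g*u)^2+u^2\}\dd s,\qquad v_H:=v_H(\infty).
\]
The substitution $u(s)=\delta^{H-1/2-\beta}\tilde u(s/\delta)$ shows that
\begin{equation}\label{scale}
\inf_u\int_0^\theta\{(k+g*u)^2+\delta^{2\beta}u^2\}\dd s=\delta^{2H}v_H(\theta/\delta).
\end{equation}
Let
\[
\Psi_\beta(z):=\exp\Bigl(\frac1\pi\int_0^\infty\frac{z\log(1+t^{2\beta})}{z^2+t^2}\dd t\Bigr),\qquad\operatorname{Re}z>0,
\]
be the outer function with $|\Psi_\beta(i\omega)|^2=1+|\omega|^{2\beta}$. On the imaginary axis define
\[
\Phi_{H,\beta}(z):=\frac{z^{\beta-H-1/2}}{1+z^\beta}\,\overline{\Bigl(1+\frac{1-z^\beta}{\Psi_\beta(z)}\Bigr)},
\]
and set
\[
\kappa:=\Bigl(\frac14\exp\bigl\{\pi\dist(\Phi_{0,\beta_0},\cH^2)^2-\gE\bigr\}\Bigr)^{2\beta_0}.
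\]
The next lemma is proved in the Appendix by Wiener--Hopf factorization.

\begin{lemm}\label{WH}
\begin{itemize}
\item[(i)] We have $v_H^{\beta/H}\to\kappa\in(0,\infty)$. If $\beta_0=1$, then $\kappa=e^{\pi-2\gE}/16$.
\item[(ii)] For $\theta\geq1$, we have $0\leq v_H-v_H(\theta)\leq K\theta^{-1/8}$.
\end{itemize}
\end{lemm}

Put $N:=R\,v_H^{\beta/H}M^{2\beta/H}$. We build comparison functions from two continuous profiles $\sigma,f:[0,T]\to(0,\infty)$, which may depend on $H$. We require that $f$ is nondecreasing, that $H^4\leq\sigma\leq K$, and that $\sigma$ is $K$-Lipschitz. Define
\begin{equation}\label{test}
m(\tau):=\sigma(\tau)^{2H},\qquad \Lambda(\tau):=Nf(\tau)\,L^\top C_0^{-\top}\Pi_{m(\tau)}C_0^{-1}L.
\end{equation}
For fixed $\tau$, write $m=m(\tau)$ and $w(s):=f(\tau-s)/f(\tau)\leq1$, and put
\[
I_1:=\int_0^\tau wk^2\dd s,\qquad
I_2:=\min_u\int_0^\tau\Bigl\{w(k+g*u)^2+\frac{R}{Nf(\tau)}u^2\Bigr\}\dd s.
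\]
Let $u_\tau$ be the minimizer in $I_2$.

\begin{lemm}\label{freeze}
Let $X=k\xi+B(g*u)$ and $\zeta:=L\xi$. Then
\begin{multline*}
\inf_u\int_0^\tau\{Ru^2+|CX|^2_{\Lambda(\tau-s)}\}\dd s-|\xi|^2_{\Lambda(\tau)}\\
=Nf(\tau)\Bigl\{(I_1-m)|\zeta|^2_{\Pi_m^\flat}+(I_2-m^{1-n}M^{-2})(l_m^\top\zeta)^2+o(H)|\zeta|^2\Bigr\}.
\end{multline*}
The same formula holds if the infimum is replaced by the value at $u=(l_m^\top\zeta)u_\tau$.
\end{lemm}

\begin{proof}
Write $m_s:=m(\tau-s)$. We have $LX=k\zeta+b(g*u)$, $\Pi^\flat_{m_s}b=0$ and $l_{m_s}^\top b=1$. Hence the integral, divided by $Nf(\tau)$, equals
\begin{equation}\label{split}
\int_0^\tau wk^2|\zeta|^2_{\Pi^\flat_{m_s}}\dd s+\int_0^\tau\Bigl\{w\,(k\,l_{m_s}^\top\zeta+g*u)^2+\frac{R}{Nf(\tau)}u^2\Bigr\}\dd s.
\end{equation}
The conditions on $\sigma$ give $|m_s-1|\leq KH\log(1/H)$ for all $s$, and $|m_s-m|\leq KH^3$ for $s\leq H^6$. Also $\int_{H^6}^Tk^2\dd s\leq KH\log(1/H)$. Therefore
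\[
\int_0^\tau k^2|m_s-m|\dd s=o(H),\qquad\Bigl(\int_0^\tau k^2|m_s-m|^2\dd s\Bigr)^{1/2}=o(H).
\]
Replace $m_s$ by $m$ in \eqref{split}. The first integral changes by $o(H)|\zeta|^2$. By the triangle inequality, the square root of the second changes by $o(H)|\zeta|$, uniformly in $u$. After the replacement, the second integral has minimum $I_2(l_m^\top\zeta)^2\leq K|\zeta|^2$, attained at $(l_m^\top\zeta)u_\tau$. It remains to subtract $|\xi|^2_{\Lambda(\tau)}$, using \eqref{eigen}.
\end{proof}

For $a\geq0$, let $h(a):=\int_0^1\frac{1-t^a}{1-t}\dd t=\Gamma'(1+a)/\Gamma(1+a)+\gE$ be the harmonic number. For bounded $a$ and all $\theta>0$, the beta integral gives
\begin{equation}\label{beta}
\int_0^\theta k(s)^2\Bigl(1-\frac s\theta\Bigr)^a\dd s=\theta^{2H}\frac{\Gamma(1+2H)\Gamma(1+a)}{\Gamma(1+a+2H)}=(e^{-h(a)}\theta)^{2H}(1+O(H^2)).
\end{equation}
We can now state our second main result.

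\begin{theo}\label{main2}
Let Assumptions \ref{A1} and \ref{A3} hold. Put
\[
a_0:=2\beta_0(n-1),\qquad f_0(\tau):=(e^{-h(a_0)}\tau)^{a_0}.
\]
Then, locally uniformly in $t\in[0,T)$,
\[
\lim_{H\downarrow0}M^{-2\beta/H}P_H^{(1)}(t)=\kappa R\,f_0(T-t)\,L^\top\Pi_1L.
\]
Furthermore, $M^{-2\beta/H}\bV_H\to\kappa Rf_0(T)|L^\top\Pi_1L|$. For all $t_0\in[0,T)$ and $x\in L^2(t_0,T;\bR^d)$,
\[
\lim_{H\downarrow0}M^{-2\beta/H}V_H(t_0,x)=\kappa R\int_{t_0}^Tf_0(T-t)\,|Lx(t)|^2_{\Pi_1^\flat}\dd t.
\]
\end{theo}

\begin{proof}
Write $a:=2\beta(n-1)$ and $h:=h(a)$, and fix $\gamma>1$. We will use that $\sigma^{-aH/\beta}=m^{1-n}$ and that $|\zeta|^2_{\Pi_m^\flat}+(l_m^\top\zeta)^2\geq c|\zeta|^2$.

\underline{The upper comparison function}: Fix $\eta>0$, and define $\Lambda$ by \eqref{test} with
\[
\sigma(\tau):=\gamma e^{-h}(\tau+\eta),\qquad f:=\gamma\sigma^a.
\]
By \eqref{beta} with $\theta=\tau+\eta$, and by \eqref{scale} with $\delta^{2\beta}=R/(Nf(\tau))$,
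\[
I_1\leq\gamma^{-2H}m(1+O(H^2)),\qquad I_2\leq\delta^{2H}v_H=\gamma^{-H/\beta}m^{1-n}M^{-2}.
\]
Thus Lemma \ref{freeze} gives, for $u=(l_m^\top\zeta)u_\tau$,
\begin{equation}\label{margin}
\int_0^\tau\{Ru^2+|CX|^2_{\Lambda(\tau-s)}\}\dd s\leq|\xi|^2_{\Lambda(\tau)}-cHN|\zeta|^2.
\end{equation}
Here $w\geq c$, so $\|g*u_\tau\|\leq K$ and $\|X-k\xi\|\leq K|\zeta|$ on $(0,\tau)$.

We still have to account for $Q$ and the stable modes. Let $S$ be the spectral projection of $C$ onto $\cV$, and put $\Lambda_s:=4|Q|\sum_{j\geq0}(C^jS)^\top C^jS$. Then $C^\top\Lambda_sC=\Lambda_s-4|Q|S^\top S$, while $Q\leq2|Q|S^\top S+KL^\top L$. Hence
\[
Q+C^\top\Lambda_sC\leq\theta\Lambda_s+KL^\top L
\]
for some $\theta\in(0,1)$. Since $\int_0^Tk^2\dd s\to1$, Young's inequality gives
\[
\int_0^\tau\{|X|_Q^2+|CX|^2_{\Lambda_s}\}\dd s\leq|\xi|^2_{\Lambda_s}+K|\zeta|^2.
\]
Add this to \eqref{margin}. As $HN\to\infty$, we obtain $\cB[\Lambda+\Lambda_s]\leq\Lambda+\Lambda_s$, and so
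\begin{equation}\label{above}
\Sigma\leq\Lambda+\Lambda_s.
\end{equation}

\underline{The lower comparison function}: Now define $\Lambda$ by \eqref{test} with
\[
\sigma(\tau):=\max\{H^4,\gamma^{-1}e^{-h}(\tau-H)\},\qquad
f(\tau):=\gamma^{-1}\sigma(\tau)^a\exp\bigl(-(H-\tau)_+/H^3\bigr).
\]
For $\tau\leq H/2$ we have $Nf(\tau)\leq\exp(K/H-1/(2H^2))$, and hence $\Lambda(\tau)\leq HI$.

Let $\tau>H/2$. If $\sigma(\tau)>H^4$, then $w(s)\geq(1-s/(\tau-H))^a$ for $s<\tau-H$, and \eqref{beta} applies. If $\sigma(\tau)=H^4$, then $w(s)\geq1-s/H^3$, so $I_1\geq H^{6H}/(1+2H)\geq(H^3/e)^{2H}$. In both cases,
\[
I_1\geq\gamma^{2H}m(1-O(H^2)).
\]
To estimate $I_2$, define $\delta$ by $\delta^{2\beta}:=R\gamma/(N\sigma(\tau)^a)$. Then $\delta^{2\beta}\leq R/(Nf(\tau))$ and $H^6/\delta\geq e^{c/H}$. The function $\log f$ is $KH^{-4}$-Lipschitz, so $w\geq1-KH^2$ on $(0,H^6)$. By \eqref{scale} and Lemma \ref{WH},
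\[
I_2\geq(1-KH^2)\delta^{2H}v_H(H^6/\delta)\geq\gamma^{H/\beta}m^{1-n}M^{-2}(1-O(H^2)).
\]
Lemma \ref{freeze} now shows that $\cB[\Lambda](\tau)\geq\Lambda(\tau)$. Thus $\Lambda\leq\cB[\Lambda]+HI$ on $(0,T]$, and Lemma \ref{comp}(ii) gives
\begin{equation}\label{below}
\Lambda\leq(1+c_0H)\Sigma+HI.
\end{equation}

\underline{Passage to the limit}: Since $D=0$, we have $P^{(1)}(t)=Q+C^\top\Sigma(T-t)C$. Divide \eqref{above} and \eqref{below} by $N$. Let $H\downarrow0$, and then $\gamma\downarrow1$ and $\eta\downarrow0$. This proves that
\[
P^{(1)}(t)/N\to f_0(T-t)L^\top\Pi_1L,
\]
boundedly and locally uniformly on $[0,T)$. By Lemma \ref{WH}(i), $N\sim\kappa RM^{2\beta/H}$, which gives the first assertion.

By Proposition \ref{rep}, with convolutions starting at $t_0$,
\[
V_H(t_0,x)=\inf_u\int_{t_0}^T\{|x+B(g*u)|^2_{P^{(1)}(t)}+Ru^2\}\dd t.
\]
The choice $u=0$ and \eqref{sandwich} show that $\bV_H=\operatorname{ess\,sup}|P^{(1)}|$. Together with \eqref{above} and the first assertion, this gives the limit of $\bV_H$.

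Next fix $u\in L^2$, and let $g_0$ be the drift kernel of order $\beta_0$. Since $g\to g_0$ in $L^1(0,T)$,
\[
\limsup_{H\downarrow0}\frac{V_H(t_0,x)}N\leq\int_{t_0}^Tf_0(T-t)|Lx+b(g_0*u)|^2_{\Pi_1}\dd t.
\]
The functions $g_0*u$ are dense in $L^2$, so minimizing over $u$ gives the required upper bound. Conversely, \eqref{below} and $C^\top C\leq c_0Q$ imply $(1+c_0H)P^{(1)}(T-\tau)\geq Nf(\tau)L^\top\Pi_{m(\tau)}L$. Therefore
\[
(1+c_0H)\frac{V_H(t_0,x)}N\geq\int_{t_0}^Tf(T-t)|Lx(t)|^2_{\Pi^\flat_{m(T-t)}}\dd t.
\]
Apply Fatou's lemma and let $\gamma\downarrow1$.
\end{proof}

\begin{rem}
The limits do not depend on $Q$. The matrix $\Pi_1^\flat$ has rank $n-1$. If $n\geq2$, a fixed free term $x$ therefore incurs a cost of the worst-case order $M^{2\beta/H}$ unless $Lx(t)\in\bR b$ for almost every $t$. If $n=1$, this order is attained only by free terms that vary with $H$.
\end{rem}

\appendix
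\section{Appendix: Proofs of two lemmas}

\begin{proof}[Proof of Lemma \ref{PF}]
(i) We have $r(p)=\inf_{P>0}|P^{-1/2}\cR_p(P)P^{-1/2}|$. This is an infimum of continuous nondecreasing functions of $p$, so it is nondecreasing and right-continuous. The inequality $\cR_0(P)\leq\theta P$ holds if and only if $(C_0+B_0F)^\top P(C_0+B_0F)\leq\theta P$ for some $F$. By pole placement,
\[
r(0)=\inf_F\bigl(\spr(C_0+B_0F)\bigr)^2=\varrho^2.
\]

(ii) We use the standard perturbation argument of nonlinear Perron--Frobenius theory \cite{LN}. For $\ep>0$, the map
\[
P\mapsto\frac{\cR_p(P)+\ep I}{\tr(\cR_p(P)+\ep I)}
\]
sends the compact convex set $\{P:\tr P=1,\ P\geq\ep(|C_0|^2+n\ep)^{-1}I\}$ continuously into itself. Brouwer's theorem gives $\cR_p(P_\ep)+\ep I=\theta_\ep P_\ep$ with $P_\ep>0$, so $\theta_\ep\geq r(p)$. For each $\zeta$, the function $P\mapsto|\zeta|^2_{\cR_p(P)}$ is an infimum of linear functions and hence upper semicontinuous. Any limit point $P$ of $P_\ep$ as $\ep\downarrow0$ thus has trace one and satisfies $\cR_p(P)\geq r(p)P$.

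It follows that $r(p)P\leq C_0^\top PC_0$, so $C_0^{-1}\ker P\subset\ker P$. Equality holds by dimension.

(iii) By (i), $p_c>0$. Let $p_c<q<p$. Then $r(q)\geq1$, and (ii) gives a nonzero $P\geq0$ with $\cR_q(P)\geq P$. Hence
\begin{equation}\label{Delta}
\Delta:=\cR_p(P)-P\geq(p-q)C_0^\top(P-P^\flat)C_0\geq0.
\end{equation}
For $P''\geq P'\geq0$ we have $\cR_p(P'')-\cR_p(P')\geq pC_0^\top(P''-P')C_0$. Iteration gives
\[
\cR_p^n(P)-P\geq\Delta_n:=\sum_{j=0}^{n-1}p^j(C_0^j)^\top\Delta C_0^j.
\]
The space $\cO:=\ker\Delta_n$ lies in $\ker\Delta$. It is $C_0$-invariant by the Cayley--Hamilton theorem. For $\zeta\in\cO$, \eqref{Delta} gives $(P-P^\flat)C_0\zeta=0$, and so
\[
B_0^\top PC_0\zeta=0,\qquad C_0^\top PC_0\zeta=P\zeta.
\]
Thus $P\cO=PC_0\cO$ is $C_0^\top$-invariant and is annihilated by $B_0^\top$. By controllability, $P\cO=\{0\}$. Consequently $\cR_p^n(P)\geq(1+\ep)P$ for some $\ep>0$.

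Suppose that $\cR_p(P')\leq\theta P'$ with $P'>0$, scaled so that $P'\geq P$. Then $(1+\ep)^jP\leq\theta^{nj}P'$ for all $j$, so $\theta^n\geq1+\ep$. Hence $r(p)>1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{WH}]
Put $\alpha:=\beta-H-1/2$ and $\Psi:=\Psi_\beta$. With $Y=k+g*u$, the number $v_H$ is the infimum of $\|\hat Y\|^2+\|\hat u\|^2$ over the pairs in $\cH^2$ that satisfy
\begin{equation}\label{constraint}
z^\beta\hat Y-\hat u=c_Hz^\alpha.
\end{equation}
Complex-valued $Y$ and $u$ may be allowed, since taking real parts does not increase the cost.

(i) In the right half-plane, $|1+z^\beta|\geq\max\{1,|z|^\beta\}$. Thus $\phi:=z^\alpha/(1+z^\beta)$ lies in $\cH^2$. The outer function $\Psi/(1+z^\beta)$ and its inverse are bounded. Hence the solutions of \eqref{constraint} are exactly
\[
(\hat Y,\hat u)=c_H\bigl(\phi+\chi/\Psi,\ -\phi+z^\beta\chi/\Psi\bigr),\qquad\chi\in\cH^2.
\]
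On the imaginary axis we have
\begin{gather*}
|\Psi|^2(|\hat Y|^2+|\hat u|^2)=|z^\beta\hat Y-\hat u|^2+|\hat Y+\bar z^\beta\hat u|^2,\\
(\hat Y+\bar z^\beta\hat u)/\overline\Psi=c_H(\Phi_{H,\beta}-\phi+\chi).
\end{gather*}
Integrating and minimizing over $\chi$, we obtain
\begin{equation}\label{vH}
v_H=c_H^2\Bigl\{\frac1{2\beta\sin(\pi H/\beta)}+\dist(\Phi_{H,\beta},\cH^2)^2\Bigr\},
\end{equation}
where the first term in braces is $\frac1\pi\int_0^\infty\omega^{2\alpha}(1+\omega^{2\beta})^{-1}\dd\omega$.

We next show that $\Phi_{H,\beta}\to\Phi_{0,\beta_0}$ in $L^2$. The function $\varphi(t):=\log(1+t^{2\beta})$ is $2$-Lipschitz, and
\[
\log\Psi(i\omega)=\frac12\varphi(|\omega|)+\frac{i\omega}\pi\int_0^\infty\frac{\varphi(t)-\varphi(|\omega|)}{t^2-\omega^2}\dd t.
\]
This is continuous in $\beta$. Splitting the integral at $t=2$ shows that it is $O(|\omega|\log(2/|\omega|))$ for $|\omega|\leq1$, uniformly in $\beta\in[1/2,1]$. The substitution $t\mapsto1/t$ gives $\Psi(z)=z^\beta\Psi(1/z)$. Therefore, for $|\omega|\geq1$,
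\[
1+\frac{1-z^\beta}{\Psi(z)}=\frac1{\Psi(z)}+1-\frac1{\Psi(1/z)}=O(|\omega|^{-1/2}).
\]
It follows that $|\Phi_{H,\beta}(i\omega)|\leq K\min\{|\omega|^{-1/4},|\omega|^{-1}\}$, and dominated convergence applies.

Since $\Gamma(H+1/2)^2=\pi\{1-2H(\gE+\log4)+O(H^2)\}$, formula \eqref{vH} becomes
\[
v_H=1+2H\bigl\{\pi\dist(\Phi_{0,\beta_0},\cH^2)^2-\gE-\log4\bigr\}+o(H).
\]
This proves that $v_H^{\beta/H}\to\kappa$.

For $\beta_0=1$ we have $\Psi_1(z)=1+z$ and $\Phi_{0,1}(z)=2z^{1/2}/(1-z^2)$. The component of this function orthogonal to $\cH^2$ is $1/(1-z)$, whose squared norm is $1/2$.

(ii) The first inequality is clear. Let $u$ be optimal on $(0,\theta)$, extend it by zero, and put $\mu:=\theta^{-1/2}$. By (i), $\|u\|^2\leq v_H\leq K$. Young's inequality gives $\|e^{-\mu s/2}Y\|\leq K/\mu$. Hence
\[
\|\hat Y(\cdot+\mu)\|^2+\|\hat u(\cdot+\mu)\|^2\leq v_H(\theta)+K\theta e^{-\sqrt\theta}.
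\]
Define $\hat Y_1(z):=\hat Y(z+\mu)$ and $\hat u_1:=z^\beta\hat Y_1-c_Hz^\alpha$. This pair satisfies \eqref{constraint}, and
\[
\hat u_1(z)-\hat u(z+\mu)=\{z^\beta-(z+\mu)^\beta\}\hat Y_1(z)+c_H\{(z+\mu)^\alpha-z^\alpha\}.
\]
In the right half-plane, $|z^\beta-(z+\mu)^\beta|\leq\mu^\beta$ and
\[
|(z+1)^\alpha-z^\alpha|\leq K\min\{|z|^{-1/4},|z|^{-1/2-H}\}.
\]
Thus $(z+1)^\alpha-z^\alpha$ lies in $\cH^2$ with norm at most $KH^{-1/2}$. By scaling, $\hat u_1\in\cH^2$ and
\[
\|\hat u_1-\hat u(\cdot+\mu)\|\leq K\mu^\beta+K\mu^{\beta-H}\leq K\theta^{-1/8}.
\]
Using $(\hat Y_1,\hat u_1)$ as a competitor gives $v_H\leq v_H(\theta)+K\theta^{-1/8}$.
\end{proof}

\end{document}
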